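# Integer and Real Minimizers of M-convex Functions —A Tight Proximity Theorem in the Euclidean Norm—

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a closed proper M-convex function in $n\ge 2$ real variables that is finite at some integer point. Moriguchi, Shioura, and Tsuchimura proved that every minimizer of $f$ over $\mathbf Z^n$ lies at $L_\infty$ distance less than $n-1$ from some minimizer over $\mathbf R^n$, and conversely. We show, under the same hypotheses, that the Euclidean distance can be made less than $\sqrt{n(n-1)}$. This bound implies theirs and is the best possible for every $n$. More generally, we prove that the best bound for the $L_p$ distance is $((n-1)^p+n-1)^{1/p}$, for every $n$ if $2\le p<\infty$, and for all sufficiently large $n$ if $1<p<2$. The restriction of $f$ to $\mathbf Z^n$ is not assumed to be M-convex.

## 1 Introduction

M-convex functions, due to Murota [11], form one of the two basic classes of functions in discrete convex analysis [12]. Their minimization covers many nonlinear resource allocation problems. A common way to treat such a problem is to drop the integrality constraint and then search near the fractional optimum. In this paper we determine the exact Euclidean radius of the region that has to be searched.

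**M-convex Functions** Let $N=\{1,2,\dots,n\}$. Following Murota and Shioura [13], a convex function $f:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is called *M-convex* if it has the following exchange property:

**(M-EXC[R])** $\forall x,y\in\operatorname{dom}f$, $\forall i\in\operatorname{supp}^+(x-y)$, $\exists j\in\operatorname{supp}^-(x-y)$, $\exists\alpha_0>0$:
$$f(x)+f(y)\ge f(x-\alpha(\chi_i-\chi_j))+f(y+\alpha(\chi_i-\chi_j))\qquad(\forall\alpha\in[0,\alpha_0]).$$

Here $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$, $\chi_i$ is the $i$-th unit vector, and $\operatorname{supp}^+(x)$ and $\operatorname{supp}^-(x)$ are the index sets of the positive and the negative components of $x$. We consider only *closed proper* functions, i.e., those with a closed nonempty epigraph. For a closed proper M-convex function, the sum of the components is constant on $\operatorname{dom}f$ (see [13]).

**Continuous Relaxation** Let $f_{\mathbf Z}$ be the restriction of $f$ to $\mathbf Z^n$. We compare the minimizers of $f_{\mathbf Z}$ with those of $f$. Every M-convex function in integer variables has the form $f_{\mathbf Z}$, but $f_{\mathbf Z}$ need not be M-convex in general [9, Theorem 1.3 and Remark 2.4]. Our starting point is the proximity theorem of Moriguchi, Shioura, and Tsuchimura.

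**Theorem 1.1 ([9, Corollary 2.2 and Theorem 2.3]).** *Let $n\ge2$, and let $f$ be a closed proper M-convex function with $\operatorname{dom}f\cap\mathbf Z^n\neq\emptyset$. Each point of $\arg\min f_{\mathbf Z}$ is at $L_\infty$ distance less than $n-1$ from some point of $\arg\min f$, and vice versa.*

Earlier proximity results concern separable resource allocation (Hochbaum [4]; see also [9, Remark 5.3]) and the scaling of M-convex functions in integer variables [8]. The journal version [10] of [9] adds $L_1$ bounds linear in $n$ for special resource allocation problems. The relaxation approach has recently been extended to sums of M-convex functions coupled by linear constraints [7].

The constant $n-1$ in Theorem 1.1 cannot be lowered. The theorem leaves open, however, whether many components can be off by almost $n-1$ at the same time. For the Euclidean distance it gives only a bound of order $n^{3/2}$.

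**Our Results** Our main result is that, under the hypotheses of Theorem 1.1, the two minimizers can be chosen so that
$$\|x_*-y_*\|_2<\sqrt{n(n-1)}$$
(Theorem 2.1). Within the hyperplane containing $\operatorname{dom}f$, this replaces the region of Theorem 1.1 by its inscribed ball (Remark 2.4). We also find the best bound for the $L_p$ distance, for all $n\ge2$ if $2\le p<\infty$, and for all sufficiently large $n$ if $1<p<2$ (Theorem 2.2). These bounds are approached already by a simple resource allocation problem (Example 2.5). We do not determine the best bound for $p=1$ (Remark 4.1).

The proof in [9] uses only that $y_*$ cannot be improved by a step $\chi_i-\chi_j$. This information is not enough for the Euclidean bound (Example 2.6), so we have to construct improving integer points that differ from $y_*$ in many components. Our tool for this is Lemma 3.2, a system of linear inequalities that guarantees membership in a level set of $f$. It yields a bound on the sum of any set of components of $x_*-y_*$ of the same sign (Theorem 2.3), and the norm bounds follow from that.

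Section 2 states the theorems and discusses their tightness. Section 3 contains the proofs, and Section 4 describes what remains open.

**Definitions and Notation** For $x\in\mathbf R^n$ and $S\subseteq N$ we put $x(S)=\sum_{i\in S}x(i)$ and $\|x\|_p=(\sum_{i\in N}|x(i)|^p)^{1/p}$. The all-one vector is $\mathbf 1$. We write $[x,y]$ for the box of all vectors $z$ such that $z(i)$ lies between $x(i)$ and $y(i)$ for each $i$.

Let $H_t=1+\frac12+\dots+\frac1t$, with $H_0=0$. For integers $s\ge0$ and $a,b\ge1$ we define
$$\psi(s)=\sum_{t=1}^{s-1}H_t=s(H_s-1),\qquad \beta(a,b)=\max\{a,b\}+\psi(\min\{a,b\}).$$
Thus $\psi(0)=\psi(1)=0$ and $\psi(2)=1$.

## 2 Proximity Theorems

**Theorem 2.1.** *Let $n\ge2$, and let $f:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ be a closed proper M-convex function with $\operatorname{dom}f\cap\mathbf Z^n\ne\emptyset$.*

(i) *For each $y_*\in\arg\min f_{\mathbf Z}$ there is $x_*\in\arg\min f$ with $\|x_*-y_*\|_2<\sqrt{n(n-1)}$.*

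(ii) *For each $x_*\in\arg\min f$ there is $y_*\in\arg\min f_{\mathbf Z}$ with $\|x_*-y_*\|_2<\sqrt{n(n-1)}$.*

We derive this from a more precise statement. Call a pair $(x_*,y_*)\in\arg\min f\times\arg\min f_{\mathbf Z}$ *reduced* if at least one of the following conditions holds:

**(R1)** $x_*$ is the only minimizer of $f$ in $[x_*,y_*]$.

**(R2)** $y_*$ is the only minimizer of $f_{\mathbf Z}$ in $[x_*,y_*]$.

**Theorem 2.2.** *Let $n$ and $f$ be as in Theorem 2.1, and let $(x_*,y_*)$ be a reduced pair. Suppose that either $2\le p<\infty$, or $1<p<2$ and*
$$p(p-1)(n-2)(n-1)^{p-2}\ge 4H_n^{\,p}.\tag{2.1}$$
*Then*
$$\|x_*-y_*\|_p<\bigl((n-1)^p+n-1\bigr)^{1/p}.\tag{2.2}$$

*Proof.* See Section 3.4. □

For fixed $p\in(1,2)$, condition (2.1) holds for all sufficiently large $n$.

*Proof of Theorem 2.1.* The sets $\arg\min f$ and $\arg\min f_{\mathbf Z}$ are closed, and by Theorem 1.1 both are nonempty if one is. In (i), let $x_*$ be a minimizer of $f$ nearest to $y_*$ in the Euclidean norm. All other points of $[x_*,y_*]$ are strictly nearer to $y_*$, so (R1) holds. In (ii), a minimizer $y_*$ of $f_{\mathbf Z}$ nearest to $x_*$ satisfies (R2) for the same reason. Now apply Theorem 2.2 with $p=2$. □

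The partner chosen in this proof satisfies (2.2) simultaneously for all $p$ covered by Theorem 2.2. That theorem rests in turn on the following bound for partial sums.

**Theorem 2.3.** *Let $n$ and $f$ be as in Theorem 2.1, and let $(x_*,y_*)$ be a reduced pair. Put $d=x_*-y_*$, $P=\operatorname{supp}^+(d)$, and $Q=\operatorname{supp}^-(d)$. Then*
$$d(S)\le\beta(|S|,|Q|)\quad(\emptyset\ne S\subseteq P),\qquad -d(T)\le\beta(|P|,|T|)\quad(\emptyset\neq T\subseteq Q).$$

*Proof.* See Section 3.3. □

**Remark 2.4.** The bound of Theorem 2.1 implies that of Theorem 1.1. The vector $d=x_*-y_*$ satisfies $d(N)=0$, so the Cauchy–Schwarz inequality gives $d(i)^2\le(n-1)\sum_{j\ne i}d(j)^2$. Hence
$$\|d\|_\infty\le\sqrt{\frac{n-1}{n}}\;\|d\|_2<n-1.$$
□

The next example, a variant of [9, Example 2.6], shows that the right-hand side of (2.2) cannot be lowered for any $n$ or $p$. Its restriction $f_{\mathbf Z}$ is M-convex, so our bounds are also tight for M-convex functions in integer variables.

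**Example 2.5.** For $0<\delta<1$, put $\varphi(t)=-t+(2/\delta)\max\{0,t-1+\delta\}$. Consider the separable resource allocation problem given by
$$f(x)=\begin{cases}\sum_{i=2}^n\varphi(x(i))&(x\ge\mathbf 0,\ x(N)=n-1),\\ +\infty&(\text{otherwise}).\end{cases}$$
The unique minimizer of $\varphi$ over the nonnegative reals is $1-\delta$, and over the nonnegative integers it is $0$. Hence $f$ and $f_{\mathbf Z}$ have unique minimizers $x_*$ and $y_*$, and
$$x_*-y_*=(1-\delta)\,(-(n-1),1,\dots,1).$$
The $L_p$ norm of this vector is $1-\delta$ times the right-hand side of (2.2). □

**Example 2.6.** Let $G$ be a bipartite graph on $N$ with color classes $P,Q$ and edge set $E\subseteq P\times Q$. For $0<c<1$, the set
$$Z=\Bigl\{\sum_{(i,j)\in E}\xi_{ij}(\chi_i-\chi_j)\Bigm|0\le\xi_{ij}\le c\Bigr\}$$
of flow boundaries is a base polyhedron. Therefore the function $f$ that equals $-x(P)$ on $Z$ and $+\infty$ elsewhere is closed proper M-convex (see [1, 12]). Its unique minimizer $x_*$ is obtained by putting $\xi_{ij}=c$ on all edges.

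(i) Let $G$ be a tree. Each $\xi_{ij}$ is then a sum of components of the boundary, so $y_*=\mathbf 0$ is the only integer point of $Z$. We have $x_*(P)=c(|P|+|Q|-1)$. Hence $\beta(a,b)$ in Theorem 2.3 cannot be replaced by a number smaller than $a+b-1$. In particular, it is the best possible when $\min\{a,b\}\le2$.

(ii) Let $G$ be complete bipartite with $|P|=|Q|=n/2$. No vector $\chi_i-\chi_j$ with $i\ne j$ belongs to $Z$, so $y=\mathbf 0$ satisfies $f(y+\chi_i-\chi_j)\ge f(y)$ for all $i,j$. However, $\|x_*-y\|_2=cn^{3/2}/2$. Thus this local optimality condition, which suffices for the $L_\infty$ bound [9, Theorem 2.1], does not suffice for the Euclidean bound. □

## 3 Proofs

The class of closed proper M-convex functions is preserved by the following operations, provided that the result is proper:

- translation, and the reflection $f(z)\mapsto f(-z)$;
- restriction to a box, and deletion of variables that are fixed;
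- addition of a finite-valued separable convex function.

These facts follow directly from (M-EXC[R]), because for small $\alpha$ the exchange moves $x$ and $y$ toward each other in each component.

In Sections 3.1 and 3.2 we fix a partition $N=P\cup Q$, where either part may be empty. We call a closed proper M-convex function $g$ on $\mathbf R^N$ *regular* if it is strictly convex on $\operatorname{dom}g$, satisfies $g(\mathbf 0)=0$, and has a bounded effective domain contained in the orthant
$$\{z\mid z(i)\ge0\ (i\in P),\ z(j)\le0\ (j\in Q)\}.$$
For such a function, $z(N)=0$ for all $z\in\operatorname{dom}g$.

### 3.1 Price Vectors

Let $g$ be regular. A *price vector* $\pi$ has entries $\pi(i)\in\mathbf R\cup\{-\infty\}$ for $i\in P$ and $\pi(j)\in\mathbf R\cup\{+\infty\}$ for $j\in Q$. An infinite entry forces the corresponding variable to be zero. More precisely, with $U=\{i\mid\pi(i)\text{ is finite}\}$, we define
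$$h(\pi)=\max\Bigl\{\sum_{i\in U}\pi(i)z(i)-g(z)\Bigm| z(i)=0\ \ (i\in N\setminus U)\Bigr\}.\tag{3.1}$$
By regularity, the maximum is attained at a unique vector, which we denote by $z_\pi$. We use three properties.

**(H1)** Adding a real multiple of $\mathbf 1$ to $\pi$ changes neither $h(\pi)$ nor $z_\pi$.

**(H2)** We have $h(\pi)\ge0$, and $h(\pi)$ does not increase when finite entries are replaced by infinite ones.

**(H3)** For fixed $U$, the function $h$ is continuously differentiable in the finite entries, and $\partial h/\partial\pi(i)=z_\pi(i)$.

The first two are immediate from (3.1). For (H3), note that $h$ is a finite convex function on $\mathbf R^U$ whose subgradients are the maximizers in (3.1), and that the maximizer is unique [16, Theorems 23.5 and 25.1, Corollary 25.5.1].

The next lemma is a form of the gross substitutes property [5], whose connection with M-convexity is well known [2, 12]. We give a proof because our prices may be infinite.

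**Lemma 3.1.** *Let $g$ be regular, and let $\pi\le\pi'$ be price vectors. If $\pi(i)=\pi'(i)$, then $z_\pi(i)\ge z_{\pi'}(i)$.*

*Proof.* Put $z=z_\pi$ and $z'=z_{\pi'}$, and suppose that $z'(i)>z(i)$. Then $\pi(i)=\pi'(i)$ is finite. By (M-EXC[R]), there are an index $j$ with $z'(j)<z(j)$ and a number $\alpha>0$ such that $e=\alpha(\chi_i-\chi_j)$ satisfies
$$g(z')+g(z)\ge g(z'-e)+g(z+e).\tag{3.2}$$

If $j\in P$, then $z(j)>0$, so $\pi(j)$ is finite. If $j\in Q$, then $z'(j)<0$, so $\pi'(j)$ is finite. Since $\pi(j)\le\pi'(j)$, both entries are finite in either case. Hence $z+e$ and $z'-e$ are feasible in (3.1) for $\pi$ and $\pi'$, respectively. By uniqueness of the maximizers,
$$g(z+e)-g(z)>\alpha(\pi(i)-\pi(j)),\qquad g(z'-e)-g(z')>-\alpha(\pi'(i)-\pi'(j)).$$
The right-hand sides add up to $\alpha(\pi'(j)-\pi(j))\ge0$, which contradicts (3.2). □

For $S\subseteq N$, let $\pi_S$ be the price vector equal to $0$ on $S$, to $-\infty$ on $P\setminus S$, and to $+\infty$ on $Q\setminus S$. We put
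$$z^S=z_{\pi_S},\qquad \mu(S)=z^S(P)=-z^S(Q).$$
Thus $z^S$ minimizes $g$ among the vectors that vanish outside $S$, and $\mu(S)$ is half of its $L_1$ norm. In particular, $z^N$ is the minimizer of $g$.

### 3.2 Integer Points in a Level Set

The following lemma is the main step. For the set $Z$ of Example 2.6, the analogue of its hypothesis is the cut condition for the existence of a flow (Gale [3]).

**Lemma 3.2.** *Let $g$ be regular. Suppose that $w\in\mathbf R^N$ satisfies $w(N)=0$ and*
$$w(S)\le z^N(S\cap P)-\mu(S)\qquad(\emptyset\ne S\subsetneq N).\tag{3.3}$$
*Then $g(w)\le0$.*

*Proof.* Since $g$ is closed proper convex, we have $g(w)=\sup_{\pi\in\mathbf R^N}\{\langle\pi,w\rangle-h(\pi)\}$. It therefore suffices to show that $h(\pi)\ge\langle\pi,w\rangle$ for every $\pi\in\mathbf R^N$. If $\pi$ is a multiple of $\mathbf 1$, this follows from (H2).

Otherwise, let $\theta_0<\theta_1<\dots<\theta_L$ be the distinct entries of $\pi$, and put $S_l=\{i\mid\pi(i)\ge\theta_l\}$ for $l=1,\dots,L$. These are nonempty proper subsets of $N$. Since $w(N)=0$,
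$$\langle\pi,w\rangle=\sum_{l=1}^L(\theta_l-\theta_{l-1})\,w(S_l).\tag{3.4}$$

We compare two families of price vectors. For real $\theta$, define $\sigma_\theta$ by $\sigma_\theta(i)=\min\{\pi(i),\theta\}$. For $\theta\in[\theta_{l-1},\theta_l]$, let $\tau^l_\theta$ be obtained from $\sigma_\theta$ by replacing the entries in $Q\setminus S_l$ by $+\infty$. On this interval, both vectors equal $\theta$ on $S_l$ and are independent of $\theta$ outside $S_l$.

**Claim 1:** For $l=1,\dots,L$,
$$h(\sigma_{\theta_l})-h(\sigma_{\theta_{l-1}})\ \ge\ (\theta_l-\theta_{l-1})\,w(S_l)+h(\tau^l_{\theta_l})-h(\tau^l_{\theta_{l-1}}).$$

[Proof of Claim 1] Fix $\theta\in[\theta_{l-1},\theta_l]$, and write $S=S_l$, $\sigma=\sigma_\theta$, and $\tau=\tau^l_\theta$. We have
$$\sigma\le\theta\mathbf 1,\qquad \sigma\le\tau,\qquad \pi_S+\theta\mathbf 1\le\tau,$$
in each case with equality on $S$. Lemma 3.1 and (H1) give, respectively,
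$$z_\sigma(S\cap P)\ge z^N(S\cap P),\qquad z_\sigma(S\cap Q)\ge z_\tau(S\cap Q),\qquad \mu(S)\ge z_\tau(S\cap P).$$
Adding these inequalities and using (3.3), we obtain
$$z_\sigma(S)-z_\tau(S)\ge z^N(S\cap P)-\mu(S)\ge w(S).$$
By (H3), the left-hand side is the derivative of $h(\sigma_\theta)-h(\tau^l_\theta)$ with respect to $\theta$. Integration over $[\theta_{l-1},\theta_l]$ proves the claim. [End of Claim 1]

**Claim 2:** $\sum_{l=1}^L\bigl(h(\tau^l_{\theta_l})-h(\tau^l_{\theta_{l-1}})\bigr)\ge-h(\sigma_{\theta_0})$.

[Proof of Claim 2] For $l<L$, the vector $\tau^{l+1}_{\theta_l}$ arises from $\tau^l_{\theta_l}$ by making the entries in $Q\cap(S_l\setminus S_{l+1})$ infinite. Hence $h(\tau^l_{\theta_l})\ge h(\tau^{l+1}_{\theta_l})$ by (H2), and the sum is at least $h(\tau^L_{\theta_L})-h(\tau^1_{\theta_0})$. Again by (H2), we have $h(\tau^L_{\theta_L})\ge0$ and $h(\tau^1_{\theta_0})\le h(\sigma_{\theta_0})$. [End of Claim 2]

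Sum the inequalities of Claim 1 over $l$. Since $\sigma_{\theta_L}=\pi$, Claim 2 and (3.4) yield
$$h(\pi)-h(\sigma_{\theta_0})\ge\langle\pi,w\rangle-h(\sigma_{\theta_0}),$$
as required. □

We now apply Lemma 3.2 to a smallest set of variables on which $\mu$ is too large. A similar device is used in graph theory to find well-connected subgraphs of dense graphs (see, e.g., [6]).

**Lemma 3.3.** *Let $g$ be regular, and suppose that*
$$g(w)>0\qquad(w\in\mathbf Z^N,\ w\ne\mathbf 0).\tag{3.5}$$
*Then $\mu(N)\le|Q|+\psi(|P|)$.*

*Proof.* We use induction on $|N|$. If $P$ or $Q$ is empty, then $\mu(N)=0$, so we assume that both are nonempty. Fixing the variables outside a set $S$ at zero gives a regular function on $\mathbf R^S$ that satisfies (3.5). The induction hypothesis therefore gives
$$\mu(S)\le|S\cap Q|+\psi(|S\cap P|)\qquad(\emptyset\ne S\subsetneq N).\tag{3.6}$$

Put $k=|P|$, and suppose that $\mu(N)>|Q|+\psi(k)$. Consider the vectors $w\in\mathbf Z^N$ with $w(N)=0$ and $w(j)=-1$ for all $j\in Q$. Choose one that minimizes $\sum_{i\in P}r(i)^2$, where $r(i)=z^N(i)-w(i)$. Then
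$$r(P)=\mu(N)-|Q|>k(H_k-1).$$
Moreover, $r(i)-r(i')\le1$ for all $i,i'\in P$, since otherwise $w+\chi_i-\chi_{i'}$ would be a better choice.

Let $Y\subseteq P$ and $s=|Y|$. We have
$$k\,r(Y)-s\,r(P)=\sum_{i\in Y}\ \sum_{i'\in P\setminus Y}\bigl(r(i)-r(i')\bigr)\ge-s(k-s).$$
Since $H_k-H_s\ge(k-s)/k$, it follows that
$$r(Y)\ge s\Bigl(H_k-1-\frac{k-s}{k}\Bigr)\ge s(H_s-1)=\psi(s).\tag{3.7}$$

By (3.6) and (3.7), every nonempty $S\subsetneq N$ satisfies
$$w(S)=z^N(S\cap P)-r(S\cap P)-|S\cap Q|\le z^N(S\cap P)-\mu(S).$$
Lemma 3.2 now gives $g(w)\le0$. Since $Q\ne\emptyset$, the vector $w$ is nonzero, which contradicts (3.5). □

**Corollary 3.4.** *Let $g$ be regular and satisfy (3.5), and let $Q\neq\emptyset$. Then $z^N(S)\le\beta(|S|,|Q|)$ for every nonempty $S\subseteq P$.*

*Proof.* We have $\pi_{S\cup Q}\le\mathbf 0$ with equality on $S$. Hence $z^N(S)\le\mu(S\cup Q)$ by Lemma 3.1.

Apply Lemma 3.3 to the restriction of $g$ to the variables in $S\cup Q$. Apply it also to the reflection of this restriction, for which the two parts exchange roles. We obtain
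$$\mu(S\cup Q)\le|Q|+\psi(|S|),\qquad \mu(S\cup Q)\le|S|+\psi(|Q|).$$
One of the two right-hand sides is $\beta(|S|,|Q|)$. □

### 3.3 Proof of Theorem 2.3

We may assume $d\ne\mathbf 0$. Since $d(N)=0$, both $P$ and $Q$ are then nonempty. It suffices to prove the bound on $d(S)$, because the other bound follows by reflecting $f$.

Define
$$F(z)=\begin{cases}f(y_*+z)-f(y_*)&(z\in[\mathbf 0,d]),\\+\infty&(\text{otherwise}).\end{cases}$$
The variables outside $P\cup Q$ are fixed at zero, and we delete them. The function $F$ is closed proper M-convex and is minimized by $d$. It satisfies $F(\mathbf 0)=0$ and is nonnegative at all integer points. We make it strictly convex in one of two ways.

**Case 1:** (R1) holds. For $\varepsilon>0$, put $g_\varepsilon(z)=F(z)+\varepsilon\|z\|_2^2$. This function is regular and satisfies (3.5). By Corollary 3.4, its minimizer $d_\varepsilon$ satisfies $d_\varepsilon(S)\le\beta(|S|,|Q|)$.

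We have $F(d_\varepsilon)\le F(d)+\varepsilon\|d\|_2^2$. Since $F$ is closed, every limit point of $d_\varepsilon$ as $\varepsilon\downarrow0$ minimizes $F$, and so equals $d$ by (R1). As $[\mathbf 0,d]$ is compact, $d_\varepsilon$ converges to $d$, and the bound follows.

**Case 2:** (R2) holds. Then $F(w)>0$ for each of the finitely many nonzero integer points $w$ of $[\mathbf 0,d]$. For sufficiently small $\varepsilon>0$, the regular function
$$g(z)=F(z)+\varepsilon\bigl(\|z-d\|_2^2-\|d\|_2^2\bigr)$$
therefore satisfies (3.5). Its minimizer is $d$, so Corollary 3.4 gives the bound. □

### 3.4 Proof of Theorem 2.2

Let $d,P,Q$ be as in Theorem 2.3, and assume $d\ne\mathbf 0$. Put $k=|P|$ and $q=|Q|$. By symmetry we may assume $1\le k\le q$.

Suppose first that $k=1$. Theorem 2.3 gives $|d(j)|\le\beta(1,1)=1$ for all $j\in Q$. If equality held for every $j\in Q$, then $x_*$ would be integral. Both $x_*$ and $y_*$ would then minimize both $f$ and $f_{\mathbf Z}$, which is impossible for a reduced pair with $d\neq\mathbf 0$. Hence $d(P)<q$, and
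$$\|d\|_p^p<q^p+q\le(n-1)^p+n-1.$$

From now on, let $k\ge2$. We use a standard majorization inequality. Let $u_1\ge\dots\ge u_m>0$ and $v_1,\dots,v_m>0$, and suppose that $\sum_{t\le s}u_t\le\sum_{t\le s}v_t$ for every $s$. Then convexity and summation by parts give
$$\sum_t(v_t^p-u_t^p)\ge\sum_t p\,u_t^{p-1}(v_t-u_t)\ge0.$$
The numbers $v_t$ need not be ordered.

Arrange the numbers $|d(i)|$ in nonincreasing order, separately on $P$ and on $Q$. By Theorem 2.3, the partial sums of these two sequences are bounded by those of
$$(q,H_1,\dots,H_{k-1})\qquad\text{and}\qquad(k,H_1,\dots,H_{k-1},\underbrace{1,\dots,1}_{q-k}),\tag{3.8}$$
respectively. Consequently,
$$\|d\|_p^p\le V_p:=q^p+k^p+2\sum_{t=1}^{k-1}H_t^{\,p}+q-k.$$
The expression $V_p$ increases with $q$, and $q\le n-k$. It therefore suffices to prove
$$V_p<(n-1)^p+n-1\qquad\text{for }2\le k\le q=n-k.\tag{3.9}$$

**Case 1:** $p=2$. We have $H_t^2<t+1$ for all $t\ge1$. This is checked directly for $t\le4$. For $t\ge5$ it follows by induction from $H_t^2-H_{t-1}^2\le 2H_t/t\le1$. Thus $H_t^2<k\le q$ for $t\le k-1$. Expanding $n(n-1)$ with $n=k+q$, we obtain
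$$n(n-1)-V_2=2\sum_{t=1}^{k-1}\bigl(q-H_t^2\bigr)>0.$$

**Case 2:** $p>2$. Each of the $n$ numbers $v$ listed in (3.8) lies in $[1,n-1]$. By convexity of $u\mapsto u^{p/2}$,
$$v^p-1\le\frac{(n-1)^p-1}{(n-1)^2-1}\,(v^2-1).$$
By Case 1, the numbers $v^2-1$ add up to $V_2-n<(n-1)^2-1$. Hence $V_p-n<(n-1)^p-1$, which is (3.9).

**Case 3:** $1<p<2$ and (2.1) holds. Since $q-1\ge(n-2)/2$, we have
$$\begin{aligned}(n-1)^p+1-q^p-k^p&=\int_0^{k-1}\!\!\int_0^{q-1}p(p-1)(1+s+t)^{p-2}\,dt\,ds\\&\ge p(p-1)(k-1)(q-1)(n-1)^{p-2}\\&\ge2(k-1)H_n^{\,p}.\end{aligned}$$
It follows that
$$(n-1)^p+n-1-V_p\ge2(k-1)H_n^{\,p}+2(k-1)-2\sum_{t=1}^{k-1}H_t^{\,p}>0.$$

This proves (3.9), and hence Theorem 2.2. □

## 4 Concluding Remarks

**Remark 4.1.** For $p=1$, Theorem 2.3 gives $\|d\|_1\le2(n-k+\psi(k))$, where $d\ne\mathbf 0$ and $k=\min\{|P|,|Q|\}$. This bound equals $2(n-1)$ for $k\le2$ and is nondecreasing in $k$. Hence every reduced pair satisfies
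$$\|x_*-y_*\|_1\le nH_{\lfloor n/2\rfloor}+2.$$
We do not know whether the bound $2(n-1)$ holds for all closed proper M-convex functions when nothing is assumed about $f_{\mathbf Z}$. In the same generality, we do not know whether condition (2.1) can be dropped from Theorem 2.2. □

**Remark 4.2.** A natural question is whether $\beta(a,b)$ can be replaced by $a+b-1$ in Theorem 2.3. There is some evidence for this. Using a zero-sum theorem of Olson [14], Paat, Weismantel, and Weltge [15, Lemma 1] proved the following. If $u^1,\dots,u^m\in\mathbf Z^r$ and $\alpha_1,\dots,\alpha_m\ge0$ satisfy $\sum_t\alpha_t\ge r$, then $\sum_t\xi_tu^t$ is integral for some $\xi_t\in[0,\alpha_t]$, not all zero. With $r=n-1$, this shows that the set $Z$ of Example 2.6 contains a nonzero integer point whenever $c|E|\ge n-1$. That argument uses the representation of $Z$ as a sum of segments, which the level sets of a general M-convex function do not have. □
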